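# Universal Learning from Noisy Responses under General Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from finitely many noisy labels when the inputs form an arbitrary stochastic process and performance is measured on the entire future. Hanneke characterized the input processes under which every function can be learned from noiseless labels. He extended the characterization to noisy labels for particular losses and left the general case open. We show that it extends to time-invariant noise for every bounded uniformly continuous loss, and so for every bounded metric loss, on a separable label space. One rule suffices, even if labels arrive with unbounded delays and are arbitrarily correlated while pending. The rule compares predictors on sparse sequences of blocks separated by feedback, following an idea of Garrabrant, Soares, and Taylor. We also show that the characterization fails for general near-metric losses, and that under time-varying noise it fails for binary classification with i.i.d. inputs. For continuous near-metric losses on compact label spaces, it survives time-varying noise exactly when Bayes acts are unique.

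## 1 Introduction

Suppose a classifier is trained on the first $n$ items of a data stream and then runs forever without further labels. For example, a camera might be supervised for a month and then left alone. We would like its long-run excess loss to tend to zero as $n$ grows, whatever the relation between inputs and labels. What must be true of the stream?

For noiseless labels, Hanneke [7] gave a complete answer. Learning is possible exactly when the inputs satisfy a continuity condition on long-run frequencies, Condition 1 below. The condition holds for all stationary processes and for many processes that obey no law of large numbers. Moreover, if the learner may keep looking at unlabeled inputs, then one rule succeeds under every such process.

With noisy labels less is known. Section 9 of [7] considers conditionally independent labels that share a time-invariant optimal predictor. It extends the theory for certain losses, such as the squared loss, and leaves general losses open. We divide the problem into two questions.

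1. Is Condition 1 sufficient when the law of the label given the input is the same at all times?
2. Is it sufficient when this law may vary, provided the optimal predictor does not?

In this paper we answer both. The answer to the first is yes for every bounded uniformly continuous loss, and no for the full class of near-metric losses allowed in [7]. The answer to the second is no for every nontrivial metric loss, including the 0–1 loss. For continuous near-metrics on a compact label space, it is yes if and only if every distribution has a unique optimal prediction.

The positive results come from an algorithm we call `SpotCheck`. Its main idea is taken from Garrabrant, Soares, and Taylor [6], who studied forecasting with unbounded delays. They compare two forecasters on a greedily chosen subsequence: wait for an informative occasion, wait for its feedback, and repeat. They then follow the forecaster whose worst relative score is smallest. We run one such subsequence for each pattern of input frequencies. Every pattern that matters in the long run recurs, so it is eventually tested as often as we like. This construction also lets us weaken the assumption of independent labels, and allow arbitrary finite delays.

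Section 2 gives the model and the main theorem. Section 3 presents the two impossibility results. Section 4 defines `SpotCheck` and proves it consistent. Section 5 draws the consequences for the setting of [7], and Section 6 lists what remains open.

### 1.1 Related Work

The closest work is Hanneke [7]. It covers noiseless labels for general losses, time-varying noise for a family of losses that includes the squared loss, and time-invariant noise in classification with finitely many labels. We borrow two ideas from it: approximating measurable functions from a fixed countable class under Condition 1, and using unlabeled test inputs to retreat to a smaller model.

Later work has concentrated on the online protocol, in which every label is revealed at once. Blanchard [1] solved the noiseless case for bounded losses. Hanneke [8] and Blanchard and Jaillet [3] allow arbitrary responses, and Blanchard, Hanneke, and Jaillet [2] study time-varying rewards in contextual bandits. The rules for arbitrary responses depend on continuing feedback, so they give no guarantee once labels stop. Theorem 2 shows that the protocols really differ, since Condition 1 suffices online for all bounded metric losses and all responses [8].

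For i.i.d. data, Tsir Cohen and Kontorovich [12] obtain consistency with metric losses. Steinwart, Hush, and Scovel [11] treat processes that obey a law of large numbers. Our lower bounds defeat a learner in stages, as do those of Ryabko [10] and Nobel [9], and they use the standard device of labeling a fine partition at random [5]. In our examples the learner may know the law of the inputs.

Subsampling as a response to bounded delays goes back to Weinberger and Ordentlich [13]. The greedy subsequences and the minimax score come from [6], and we keep that paper's names for the corresponding subroutines. Its theorem assumes a strongly convex loss and a countable class containing an exactly optimal forecaster. Neither is available here.

## 2 The Noisy Response Model

Let $\mathcal X$ be a separable metrizable space and $(\mathcal Y,\rho)$ a separable metric space with at least two points. Both carry their Borel σ-algebras. The loss $\ell:\mathcal Y^2\to[0,1]$ is continuous, and $\ell(y,z)$ is the cost of predicting $y$ when the label is $z$. Other bounded losses are handled by rescaling.

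We call $\ell$ **regular** if it is uniformly continuous. Examples are $\rho^p$ for bounded $\rho$ and $p>0$, any continuous loss on a compact space, and any bounded loss on a countable set with the discrete metric.

Following [7], we call $\ell$ a **near-metric** if it is symmetric, vanishes exactly on the diagonal, has balls that generate the topology, and satisfies $\ell(y,z)\le c\,(\ell(y,w)+\ell(w,z))$ for some constant $c$.

For a distribution $Q$ on $\mathcal Y$, define the risk and the excess risk by
$$r_Q(y)=\int\ell(y,z)\,Q(dz),\qquad e_Q(y)=r_Q(y)-\inf_{y'}r_Q(y').$$
A **Bayes act** for $Q$ is a point where $e_Q$ vanishes.

The inputs are a process $\mathbb X=(X_t)_{t\ge1}$. For $g:\mathcal X\to[0,1]$, write
$$\pi_T(g)=\frac1T\sum_{t=1}^Tg(X_t),\qquad \hat\mu(g)=\limsup_{T\to\infty}\pi_T(g).$$
We identify sets with their indicators.

**Condition 1** ([7]). Whenever Borel sets $A_j$ decrease to $\emptyset$, we have $\mathbb E\,\hat\mu(A_j)\to0$.

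The **noise** is a sequence of probability kernels $P_t(\cdot\mid x)$ from $\mathcal X$ to $\mathcal Y$. We write $r_t(x,y)$ and $e_t(x,y)$ for the risk and excess risk of $y$ under $P_t(\cdot\mid x)$. For regular losses, assuming that kernels exist costs nothing, since we may pass to the completion of $\mathcal Y$.

The label $Y_s$ is revealed at a finite, possibly random, integer time $D_s\ge s$, where $0=D_0\le D_1\le D_2\le\cdots$. Let $\mathcal G$ be the σ-algebra generated by all the $X_t$ and $D_t$. We assume that for all $0\le s<t$,
$$\mathbb P(Y_t\in\cdot\mid\mathcal G,Y_1,\dots,Y_s)=P_t(\cdot\mid X_t)\quad\text{on the event }\{D_s<t\}.\tag{1}$$
Thus a label may be correlated with earlier labels that are still pending. The model of [7] is the **undelayed** case $D_s=s$, in which the labels are conditionally independent given the inputs.

**Definition 1.** A **self-adaptive rule** gives, for each $n<m$, a prediction $\hat y_{n,m}$ that is a measurable function of $X_1,\dots,X_m$ and of the pairs $(Y_s,D_s)$ with $D_s\le n$. It is **inductive** if it does not use $X_{n+1},\dots,X_{m-1}$. A rule may also use an independent random seed. It is **consistent** if
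$$\mathcal L_n:=\limsup_{T\to\infty}\frac1T\sum_{m=n+1}^Te_m(X_m,\hat y_{n,m})$$
tends to $0$ almost surely as $n\to\infty$.

**Definition 2.** The noise

- is **fixed** if $P_t$ does not depend on $t$;
- **has a target** if some measurable $f^*$ satisfies $e_t(x,f^*(x))=0$ for all $t$ and $x$;
- is **steady** if for every $x$ and $\varepsilon>0$ there is a $\delta>0$ such that, for all $s,t,y$, the inequality $e_s(x,y)<\delta$ implies $e_t(x,y)\le\varepsilon$.

Steadiness says that a prediction that is nearly optimal at one time is nearly optimal at all times. Fixed noise is steady, whether or not it has a target.

In the undelayed case with a target, $\mathcal L_n$ almost surely equals the upper long-run average of the realized differences $\ell(\hat y_{n,m},Y_m)-\ell(f^*(X_m),Y_m)$. Indeed, for $m>n$ the two summands differ by bounded martingale differences. So it does not matter there which of the two criteria we use.

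Our main positive result is the following.

**Theorem 1.** *Let $\ell$ be regular. The deterministic self-adaptive rule `SpotCheck` is consistent for every input process satisfying Condition 1, all delays, and every steady noise. Moreover, for each joint law of inputs and delays such that Condition 1 holds, there is an inductive rule that is consistent for every steady noise.*

In general the inductive rule must depend on the process, even without noise [7].

## 3 Difficulties in this Setting

Minimizing the total loss on the training data does not work. Condition 1 allows input frequencies to oscillate forever, so the current sample may give almost no weight to a region that will later dominate the stream.

Delays cause a separate problem, identified in [6]. Take a single input and a coin with bias $2/3$. Use the $k$th toss as the label $10^k$ times in a row, and reveal these labels at the end of the run. This is fixed noise satisfying (1), yet the majority of revealed labels points the wrong way infinitely often.

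Theorem 1 overcomes both problems. The next two cannot be overcome, and they show why the theorem needs hypotheses on both the noise and the loss.

**Theorem 2.** *Let $\ell$ be a near-metric. Suppose either that $\ell$ is a metric, or that $\mathcal Y$ is compact and some distribution has two Bayes acts. Let $\mathbb X$ be any process whose points are almost surely distinct. Then for every self-adaptive rule there is an undelayed noise with a target under which $\mathcal L_n$ does not tend to $0$, even in probability.*

Here is the idea for binary classification. The target is $0$ on a small, finely scattered set $S$ and $1$ elsewhere. For a long time the labels off $S$ are almost fair coins. The data then look as if $0$ were slightly better everywhere, and a consistent rule must eventually predict $0$. Once it does, we remove the noise off $S$, which makes those predictions costly. We repeat this forever, adding smaller and finer pieces to $S$. Appendix B gives the proof.

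**Theorem 3.** *There are a locally compact Polish space $\mathcal Y$ and a bounded continuous near-metric $\ell$ on it with the following property. Let $X_t=U+t\theta \bmod 1$, where $U$ is uniform and $\theta$ is irrational. For every self-adaptive rule there is a fixed undelayed noise with a target under which $\mathcal L_n$ does not tend to $0$, even in probability.*

This process is stationary, so it satisfies Condition 1 by the ergodic theorem. The loss has infinitely many predictions that each depend on a different fine detail of the label. At each stage one of them looks optimal throughout training, but it is bad on half of the future inputs. Appendix C gives the proof.

## 4 The `SpotCheck` Algorithm

Fix a countable base of $\mathcal X$, and let $\mathcal A_k$ be the finite partition generated by its first $k$ members. Fix a dense sequence $y_1,y_2,\dots$ in $\mathcal Y$. Let $\mathcal F_k$ be the finite set of functions that are constant on the cells of $\mathcal A_k$ and take values in $\{y_1,\dots,y_k\}$. These sets increase with $k$.

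**Definition 3.** The **level-$k$ type** of a time $T$ is the vector
$$\operatorname{type}_k(T)=\big(\lfloor k\,|\mathcal A_k|\,\pi_T(A)\rfloor\big)_{A\in\mathcal A_k}.$$

The possible types form a finite set $V_k$. Put
$$M_k=\big\lceil 2k^2\ln\big(2^{k+1}|\mathcal F_k||V_k|\big)\big\rceil .$$
For each type $v\in V_k$ we try to collect $M_k$ blocks of times. Each block ends at a time of type $v$, covers most of the past up to that time, and starts after all labels in the previous block have been revealed.

> **`testseq`$(k,v)$.** Set $u\leftarrow1$. For $i=1,\dots,M_k$:
> 1. Let $T_i$ be the least $T>ku$ with $\operatorname{type}_k(T)=v$.
> 2. Output the block $I_i=\{u+1,\dots,T_i\}$.
> 3. Set $u\leftarrow D_{T_i}$.

The type $v$ is **finished by $n$** if all $M_k$ blocks exist and $D_{T_{M_k}}\le n$. This can be decided from the data available at time $n$. We say $v$ is **finished** if it is finished by some $n$. For a finished type and a real sequence $(a_t)$, define
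$$\langle a_t\rangle_{k,v}=\frac1{M_k}\sum_{i=1}^{M_k}\frac1{T_i}\sum_{t\in I_i}a_t .$$
The weights are nonnegative and sum to at most $1$. No block receives more than $1/M_k$, however long it is.

> **Algorithm 1: `SpotCheck`**, trained until time $n$ and predicting at time $m>n$.
> 1. For $k\le n$, types $v\in V_k$ finished by $n$, and $f,h\in\mathcal F_k$, let
> $$\operatorname{relscore}_{k,v}(f,h)=\big\langle\ell(f(X_t),Y_t)-\ell(h(X_t),Y_t)\big\rangle_{k,v}.$$
> 2. Let $\operatorname{maxscore}_{k,n}(f)$ be the maximum of this over all such $v$ and $h$, or $0$ if there is no such $v$.
> 3. Let $f_{k,n}$ minimize $\operatorname{maxscore}_{k,n}$ over $\mathcal F_k$, breaking ties in a fixed order.
> 4. Let $\kappa(n,m)$ be the largest $k\le n$ such that $\operatorname{type}_k(T)$ is finished by $n$ for every $T\in[n,m]$. If there is none, let it be $1$.
> 5. Predict $\hat y_{n,m}=f_{\kappa(n,m),n}(X_m)$.

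In step 4, the rule abandons a level as soon as the unlabeled inputs show a pattern that training did not finish testing.

### 4.1 Proof of Theorem 1

Throughout, $\ell$ is regular, Condition 1 holds, and the noise is steady. We use three preliminary lemmas. They say that the blocks represent the future inputs, that losses on the blocks concentrate, and that the excess risk is nearly constant on the cells of a fine partition. A fourth lemma combines them.

Call level $k$ **safe at $n$** if $\operatorname{type}_k(T)$ is finished by $n$ for every $T\ge n$. A level that is safe at $n$ is safe at all later times.

**Lemma 1.** *Let $v\in V_k$ be finished and let $g:\mathcal X\to[0,1]$.*

*(a) We have $\langle g(X_t)\rangle_{k,v}\le\sup_{T>k}\pi_T(g)$.*

*(b) If $g$ is constant on the cells of $\mathcal A_k$ and $\operatorname{type}_k(T)=v$, then $\pi_T(g)\le\langle g(X_t)\rangle_{k,v}+2/k$.*

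*Furthermore, for every $k$ the first time $\tau_k$ at which level $k$ is safe is finite.*

*Proof.* Part (a) holds because $T_i>k$ and $I_i\subseteq\{1,\dots,T_i\}$.

For (b), the times $T$ and $T_i$ have the same type, so the frequencies of each cell differ by less than $1/(k|\mathcal A_k|)$. Hence $\pi_T(g)\le\pi_{T_i}(g)+1/k$. The block $I_i$ omits fewer than $T_i/k$ of the first $T_i$ times, so $\pi_{T_i}(g)\le T_i^{-1}\sum_{t\in I_i}g(X_t)+1/k$. Now average over $i$.

Finally, a type that occurs infinitely often is finished, because all delays are finite. Every other type eventually stops occurring. Since $V_k$ is finite, $\tau_k<\infty$. ∎

**Lemma 2.** *Almost surely, for all large $k$, all finished $v\in V_k$, and all $f\in\mathcal F_k$,*
$$\big|\big\langle\ell(f(X_t),Y_t)-r_t(X_t,f(X_t))\big\rangle_{k,v}\big|\le1/k .$$

*Proof.* Condition on $\mathcal G$, which determines the blocks and which types are finished. Fix $k$, a finished $v$, and $f$. Put $T_0=0$ and
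$$\xi_i=\frac1{T_i}\sum_{t\in I_i}\big(\ell(f(X_t),Y_t)-r_t(X_t,f(X_t))\big).$$
Then $|\xi_i|\le1$, and $\xi_i$ is determined by $\mathcal G$ and the labels up to $T_i$. Every $t\in I_i$ exceeds $D_{T_{i-1}}$. By (1), $\xi_i$ therefore has mean zero given $\mathcal G$ and the labels up to $T_{i-1}$. Azuma's inequality [4] gives
$$\mathbb P\Big(\Big|\sum_{i=1}^{M_k}\xi_i\Big|>\frac{M_k}k\ \Big|\ \mathcal G\Big)\le2e^{-M_k/(2k^2)}\le\frac{2^{-k}}{|\mathcal F_k||V_k|}.$$
A union bound and the Borel–Cantelli lemma finish the proof. ∎

The next lemma adapts the approximation argument of [7, Lemma 24] to excess risks. We prove it in Appendix A.

**Lemma 3.** *Almost surely, for every $\eta>0$ there are a level $j$, a function $g\in\mathcal F_j$, and a function $\psi:\mathcal X\times\mathcal Y\to[0,1]$ that depends on $x$ only through its cell in $\mathcal A_j$, such that*
$$\hat\mu(\Delta)<\eta\quad\text{and}\quad\hat\mu\big(e_1(\cdot,g(\cdot))\big)<2\eta,\qquad\text{where }\Delta(x)=\sup_y|e_1(x,y)-\psi(x,y)|.$$

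For a function $f$, write $R(f)=\limsup_T\frac1T\sum_{t\le T}e_t(X_t,f(X_t))$.

**Lemma 4.** *Almost surely, $\sup_{n\ge\tau_k}R(f_{k,n})\to0$ as $k\to\infty$.*

*Proof.* Let $B_{\varepsilon,\delta}$ be the Borel set of $x$ for which some $s,t,i$ satisfy $e_s(x,y_i)<\delta$ and $e_t(x,y_i)>\varepsilon$. Excess risks lie in $[0,1]$ and are continuous in $y$. So for all $s,t,x,y$,
$$e_t(x,y)\le\varepsilon+\frac{e_s(x,y)}{\delta}+\mathbf 1_{B_{\varepsilon,\delta}}(x).\tag{2}$$
By steadiness, $B_{\varepsilon,1/j}\downarrow\emptyset$ as $j\to\infty$. By Condition 1 and monotonicity, $\hat\mu(B_{\varepsilon,1/j})\to0$ almost surely.

Fix an outcome on which this holds for all rational $\varepsilon>0$ and on which Lemmas 2 and 3 hold. For each such $\varepsilon$, choose $\delta=\delta(\varepsilon)$ with $\hat\mu(B_{\varepsilon,\delta})<\varepsilon$.

Call $(f,v)$ a *$k$-pair* if, for some $n$, we have $f=f_{k,n}$ and $v\in V_k$ is finished by $n$. Define
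$$\alpha_k=\max_{k\text{-pairs}}\langle e_t(X_t,f(X_t))\rangle_{k,v},\qquad\beta_k=\max_{k\text{-pairs}}\langle e_1(X_t,f(X_t))\rangle_{k,v},$$
$$\gamma_k=\sup_{n\ge\tau_k}\hat\mu\big(e_1(\cdot,f_{k,n}(\cdot))\big).$$
We show in turn that each tends to zero.

*Step 1: $\alpha_k\to0$.* Fix $\varepsilon$, and take $g$ from Lemma 3 with $\eta=\varepsilon\delta$. For large $k$ we have $g\in\mathcal F_k$. Moreover, (2) with $s=1$ and Lemma 1(a) give, for all large $k$ and every finished $v$,
$$\langle e_t(X_t,g(X_t))\rangle_{k,v}\le\varepsilon+2\eta/\delta+\varepsilon=4\varepsilon .$$
By Lemma 2, for large $k$, $\operatorname{relscore}_{k,v}(f,h)$ is within $2/k$ of
$$\langle e_t(X_t,f(X_t))\rangle_{k,v}-\langle e_t(X_t,h(X_t))\rangle_{k,v}.$$
Excess risks are nonnegative, so $\operatorname{maxscore}_{k,n}(g)\le4\varepsilon+2/k$ for every $n$. The minimizer $f_{k,n}$ satisfies the same bound. Hence every $k$-pair satisfies
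$$\langle e_t(X_t,f(X_t))\rangle_{k,v}\le4\varepsilon+\operatorname{relscore}_{k,v}(f,g)+2/k\le8\varepsilon+4/k .$$
Since $\varepsilon$ was arbitrary, $\alpha_k\to0$.

*Step 2: $\beta_k\to0$.* Use (2) to bound $e_1$ in terms of $e_t$. With Lemma 1(a), this gives $\beta_k\le2\varepsilon+\alpha_k/\delta$ for large $k$. Let $k\to\infty$ and then $\varepsilon\to0$.

*Step 3: $\gamma_k\to0$.* Fix $\eta$, and take $j,\psi,\Delta$ from Lemma 3. Let $k\ge j$ be so large that $\sup_{T>k}\pi_T(\Delta)\le\eta$. Let $n\ge\tau_k$, $f=f_{k,n}$, and $T>\max(n,k)$. Put $v=\operatorname{type}_k(T)$.

Because level $k$ is safe at $n$, $(f,v)$ is a $k$-pair. The function $\psi(\cdot,f(\cdot))$ is constant on the cells of $\mathcal A_k$. So Lemma 1 gives
$$\begin{aligned}\pi_T\big(e_1(\cdot,f(\cdot))\big)&\le\eta+\pi_T\big(\psi(\cdot,f(\cdot))\big)\\&\le\eta+\langle\psi(X_t,f(X_t))\rangle_{k,v}+2/k\\&\le2\eta+\beta_k+2/k .\end{aligned}$$
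Thus $\limsup_k\gamma_k\le2\eta$ for every $\eta>0$.

Finally, (2) with $s=1$ gives $R(f_{k,n})\le2\varepsilon+\gamma_k/\delta$ for all $n\ge\tau_k$. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of Theorem 1, self-adaptive part.* For fixed $n$, the level $\kappa(n,m)$ is nonincreasing in $m$, so it eventually equals some $\kappa(n)$. Finitely many predictions do not affect a long-run average, so $\mathcal L_n=R(f_{\kappa(n),n})$.

Fix $K\ge2$ and let $n\ge\max(K,\tau_K)$. Level $K$ passes the test in step 4 for every $m$, so $\kappa(n)\ge K$. In particular $\kappa(n)$ is not the default value. It passes the test for arbitrarily large $m$, so it is safe at $n$.

We have shown that $\kappa(n)\to\infty$ and that $n\ge\tau_{\kappa(n)}$ for large $n$. Lemma 4 now gives $\mathcal L_n\to0$ almost surely. ∎

### 4.2 The Inductive Rule

Unlabeled test inputs were used only to choose a safe level. If the law of the inputs and delays is known, the level can be chosen in advance.

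*Proof of Theorem 1, inductive part.* Each $\tau_k$ is finite and $\mathcal G$-measurable. Choose integers $n_1<n_2<\cdots$ with $\mathbb P(\tau_k>n_k)\le2^{-k}$. This choice does not depend on the noise. For $n_k\le n<n_{k+1}$, predict with $f_{k,n}$, and for $n<n_1$ predict arbitrarily. By Borel–Cantelli, almost surely $\tau_k\le n_k$ for all large $k$, and Lemma 4 applies. ∎

## 5 The Undelayed Setting

We now return to the two questions of Section 1, with $D_s=s$. We use the following theorem of [7]. For a nonzero bounded separable near-metric loss, if some inductive or self-adaptive rule is consistent under $\mathbb X$ for all noiseless labels $Y_t=f^*(X_t)$ with $f^*$ measurable, then $\mathbb X$ satisfies Condition 1.

Noiseless labels are a case of fixed noise, so Theorem 1 gives the following.

**Corollary 1.** *Let $\ell$ be a regular near-metric. For any input process, the following are equivalent.*

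1. *Condition 1 holds.*
2. *Some inductive rule is consistent for every fixed noise.*
3. *Some self-adaptive rule is consistent for every fixed noise.*
4. *`SpotCheck` is consistent for every fixed noise.*

In the terminology of [7], `SpotCheck` is optimistically universal for fixed noise. By Theorem 3, the word "regular" cannot be deleted. This answers the first question.

Theorem 2 answers the second question in the negative, since i.i.d. uniform inputs satisfy Condition 1. On compact label spaces we can identify exactly which losses are affected.

**Corollary 2.** *Let $\mathcal X=[0,1]$, let $\mathcal Y$ be compact, and let $\ell$ be a continuous near-metric. The following are equivalent.*

1. *Every distribution on $\mathcal Y$ has exactly one Bayes act.*
2. *`SpotCheck` is consistent for every process satisfying Condition 1 and every noise with a target.*
3. *Under i.i.d. uniform inputs, some self-adaptive rule is consistent for every noise with a target.*

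*Proof.* Statement 2 implies statement 3. Bayes acts exist by compactness, so statement 3 implies statement 1 by Theorem 2. Assume statement 1. By Theorem 1, it suffices to show that every noise with a target is steady.

Given $\varepsilon$, choose $\zeta>0$ such that $\rho(y,y')<\zeta$ implies $\sup_z|\ell(y,z)-\ell(y',z)|\le\varepsilon$. The distributions on $\mathcal Y$ form a weakly compact set, and $(Q,y)\mapsto e_Q(y)$ is continuous. Hence
$$\{(Q,y,y'):e_Q(y')=0,\ \rho(y,y')\ge\zeta\}$$
is compact. By uniqueness, $e_Q(y)$ is positive on this set, so it is at least some $\delta>0$ there.

If $e_s(x,y)<\delta$, it follows that $\rho(y,f^*(x))<\zeta$. Therefore $e_t(x,y)\le\varepsilon$ for all $t$. ∎

For example, with the loss $|y-z|^p$ on $[0,1]$, Condition 1 suffices under time-varying noise exactly when $p>1$. It does not suffice for the squared geodesic distance on a circle.

Theorem 1 also gives a positive result for classification with countably many labels. Noise with a target is steady if
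$$\inf_t\ \inf_{y\ne f^*(x)}e_t(x,y)>0\quad\text{for each }x.$$
No uniformity in $x$ is required.

## 6 Conclusions

Hanneke's characterization of learnable input processes extends to time-invariant noise for all regular near-metric losses, and one rule learns whenever any rule can. Because the rule tests predictors on blocks separated by feedback, it also tolerates unbounded delays and the correlations they permit. The characterization does not extend to all near-metrics. Under time-varying noise on a compact label space, it holds exactly when Bayes acts are unique.

`SpotCheck` is very slow, and we have given no rates. It would be useful to know what can be achieved when types recur quickly. We have also not found the condition that replaces Condition 1 for classification under time-varying noise. Theorem 2 shows that any such condition must require inputs to repeat with positive probability. How much repetition is needed, and whether one rule works whenever there is enough, remain open.

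## Appendix A: Proof of Lemma 3

Let $Q_1,Q_2,\dots$ enumerate the finitely supported distributions on $\{y_1,y_2,\dots\}$ with rational weights. We claim that every $e_Q$ is a uniform limit of functions $e_{Q_i}$.

Given $\eta>0$, uniform continuity provides a countable Borel partition $(W_i)$ of $\mathcal Y$, possibly with empty parts, such that $|\ell(y,z)-\ell(y,y_i)|\le\eta$ for all $z\in W_i$ and all $y$. Moving the mass of each $W_i$ to $y_i$ changes the risk by at most $\eta$. The resulting distribution is within $\eta$ of some $Q_j$ in total variation. So $\|r_Q-r_{Q_j}\|_\infty\le2\eta$ and $\|e_Q-e_{Q_j}\|_\infty\le4\eta$, which proves the claim.

Next let $\nu(A)=\mathbb E\hat\mu(A)$, which is monotone and subadditive. Let $\mathcal A$ be the algebra of sets that are unions of cells of some $\mathcal A_k$. The Borel sets $E$ with $\inf_{A\in\mathcal A}\nu(E\triangle A)=0$ form an algebra containing $\mathcal A$. This algebra is closed under increasing unions, because $E_i\uparrow E$ implies $\nu(E\setminus E_i)\to0$ by Condition 1. It therefore contains all Borel sets.

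Fix $q\ge1$. Let $E_i$ be the set of $x$ for which $i$ is the least index with $\|e_1(x,\cdot)-e_{Q_i}\|_\infty\le2^{-q}$. The supremum may be taken over the dense sequence, so the $E_i$ form a Borel partition of $\mathcal X$. Choose $N$ and sets $A_1,\dots,A_N\in\mathcal A$ with
$$\nu\Big(\bigcup_{i>N}E_i\Big)\le2^{-q},\qquad\nu(E_i\triangle A_i)\le2^{-q}/N .$$
Let $i(x)$ be the least $i\le N$ with $x\in A_i$, or $1$ if there is none. Put $\psi_q(x,\cdot)=e_{Q_{i(x)}}$, and let $\Delta_q$ be the corresponding error function.

Outside $\bigcup_{i>N}E_i$ and the sets $E_i\triangle A_i$, we have $\Delta_q\le2^{-q}$. Hence $\mathbb E\hat\mu(\Delta_q)\le3\cdot2^{-q}$. These bounds are summable, so $\hat\mu(\Delta_q)\to0$ almost surely.

Let $g_q(x)$ be the first point of the dense sequence at which $e_{Q_{i(x)}}\le2^{-q}$. For large $j$, the function $i(\cdot)$ is constant on the cells of $\mathcal A_j$ and $g_q\in\mathcal F_j$. Also $e_1(x,g_q(x))\le\Delta_q(x)+2^{-q}$. Taking $q$ large proves the lemma. ∎

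## Appendix B: Proof of Theorem 2

Choose a distribution $Q$ with distinct Bayes acts $a,b$, such that every mixture of $Q$ and the point masses $\delta_a,\delta_b$ has a Bayes act. In the compact case the last requirement is automatic. In the metric case take any $a\ne b$ and $Q=(\delta_a+\delta_b)/2$. By the triangle inequality, any point of mass at least $1/2$ is then a Bayes act.

Write $Q_\gamma=(1-\gamma)Q+\gamma\delta_b$. The point $b$ is a Bayes act for every $Q_\gamma$.

Suppose that some rule has $\mathcal L_n\to0$ in probability for every noise with a target. Define
$$W_n=\limsup_{T\to\infty}\frac1T\sum_{t=n+1}^T\ell(\hat y_{n,t},a).$$
This is a $[0,1]$-valued function of $\mathbb X$, the first $n$ labels, and the seed.

We will construct numbers $\gamma_t\in(0,1]$ and a random Borel set $S=\bigcup_kS_k$, independent of the inputs and the seed. The *true noise* is
$$P_t(\cdot\mid x)=\begin{cases}\delta_a,&x\in S,\\Q_{\gamma_t},&x\notin S.\end{cases}$$
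For every value of $S$ it has a target, equal to $a$ on $S$ and $b$ elsewhere.

**Construction.** Start with $\varepsilon_1=1/4$ and $L_0=0$. At stage $k$ we have $\varepsilon_k$, $L_{k-1}$, the numbers $\gamma_t$ for $t\le L_{k-1}$, and the set $S_{<k}=\bigcup_{i<k}S_i$, which takes finitely many values. Put
$$H_\gamma=\varepsilon_k\delta_a+(1-\varepsilon_k)Q_\gamma .$$
Consider two auxiliary noises, both equal to $\delta_a$ on $S_{<k}$. Off $S_{<k}$:

- the *decoy* is $H_{\varepsilon_k^2}$ at all times;
- the *hybrid* is $H_{\gamma_t}$ for $t\le L_{k-1}$, and $H_{\varepsilon_k^2}$ afterwards.

For each value of $S_{<k}$, the decoy has a target. Since $a$ is a Bayes act for $Q$, the decoy's risks satisfy, at every $x$,
$$e(x,y)\ge r(x,y)-r(x,a)\ge\varepsilon_k\ell(y,a)-\varepsilon_k^2 .$$
So $W_n\le\mathcal L_n/\varepsilon_k+\varepsilon_k$, and $\mathbb P(W_n>2\varepsilon_k)\to0$ under the decoy.

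Every $H_\gamma$ is absolutely continuous with respect to $H_{\varepsilon_k^2}$, and the two noises differ at only finitely many times. The joint law of inputs, labels, and seed under the hybrid is therefore absolutely continuous with respect to that under the decoy. So $\mathbb P(W_n>2\varepsilon_k)\to0$ under the hybrid too. Choose $N_k>L_{k-1}$ such that, for every value of $S_{<k}$,
$$\mathbb E_{\rm hybrid}W_{N_k}\le3\varepsilon_k .$$

The inputs are almost surely distinct, and the partitions $\mathcal A_j$ eventually separate any two points. Choose $j$ so that $X_1,\dots,X_{N_k}$ lie in distinct cells of $\mathcal A_j$ with probability at least $1-\varepsilon_k$. Form $S_k$ by including each cell independently with probability $\varepsilon_k$. Finish the stage by setting
$$L_k=(k+1)N_k,\qquad\varepsilon_{k+1}=\frac{\varepsilon_k}{2N_k},\qquad\gamma_t=\begin{cases}\varepsilon_k^2,&L_{k-1}<t\le N_k,\\1,&N_k<t\le L_k.\end{cases}$$
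Note that $\sum_i\varepsilon_i\le1/2$ and $\sum_{i>k}\varepsilon_i\le\varepsilon_k/N_k$.

**The rule predicts near $a$.** From now on, expectations refer to the true noise and include the average over $S$.

The probability that one of $X_1,\dots,X_{N_k}$ lies in $\bigcup_{i>k}S_i$ is at most $\varepsilon_k$. Deleting these later sets therefore changes the law of $(\mathbb X,Y_1,\dots,Y_{N_k})$ by at most $\varepsilon_k$ in total variation.

After deleting them, condition on $\mathbb X$ and $S_{<k}$. If the first $N_k$ inputs lie in distinct cells, their memberships in $S_k$ are independent events of probability $\varepsilon_k$. Their labels then have exactly the hybrid law. The total variation distance from the hybrid is thus at most $2\varepsilon_k$, and
$$\mathbb E\,W_{N_k}\le5\varepsilon_k .\tag{3}$$

**These predictions are costly.** Let $\lambda=\ell(a,b)/c>0$. If $N_j<t\le L_j$ and $x\notin S$, then $e_t(x,y)=\ell(y,b)\ge\lambda-\ell(y,a)$. So for these $t$ and all $x$,
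$$e_t(x,y)\ge\lambda\,\mathbf 1[x\notin S]-\ell(y,a).$$
Since $N_j/L_j\to0$, averaging up to the times $L_j$ gives, for every $n$,
$$\mathcal L_n\ge\lambda\limsup_j\pi_{L_j}(\mathcal X\setminus S)-W_n .$$
Each $X_t$ lies outside $S$ with probability at least $1/2$. By the reverse Fatou lemma and (3),
$$\mathbb E\,\mathcal L_{N_k}\ge\lambda/2-5\varepsilon_k .$$
But our assumption gives $\mathbb E[\mathcal L_n\mid S_1,S_2,\dots]\to0$ for every value of the sets. Bounded convergence then gives $\mathbb E\mathcal L_n\to0$, a contradiction. ∎

## Appendix C: Proof of Theorem 3

**The loss.** Let $\mathbb N=\{1,2,\dots\}$ and $K=\{0,1\}^{\mathbb N}$, with the metric $\sigma(z,z')=\sum_i2^{-i}|z_i-z_i'|$. Let $O=\{0,1\}\times K\times K$ with the maximum metric, and write its points as $(\xi,o,z)$.

Let $\mathcal Y$ be the disjoint union of $O$, $K$, and $\mathbb N$. The metric $\rho$ is the given one within $O$ and within $K$, and equals $1$ for every other pair of distinct points. This space is locally compact and Polish.

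For $w\in K$ and $j\in\mathbb N$, define symmetrically
$$\ell\big(w,(\xi,o,z)\big)=1+\sigma(w,z),\qquad\ell\big(j,(\xi,o,z)\big)=2+2^{-j}-o_j .$$
Put $\ell=4\rho$ on all other pairs. Then $\ell$ is continuous and $\rho\le\ell\le4\rho$, so $\ell$ is a near-metric with $c=4$. We omit the rescaling to $[0,1]$.

All labels below lie in $O$. Every bit of a label that we do not specify is an independent fair coin. In particular $\xi$ is always fair, so every prediction in $O$ has risk at least $2$.

**The true noise.** We will construct sets $B_k\subseteq[0,1)$, random sets $C_k\subseteq[0,1)$, and random indices $j_1<j_2<\cdots$. The random choices are independent of each other, the inputs, and the seed. At input $x$, the true noise sets
$$o_{j_k}=\mathbf 1_{B_k}(x),\qquad z_k=\mathbf 1_{C_k}(x)\qquad\text{for all }k .$$
For each value of the random choices, this noise is fixed. Every prediction has risk at least $1$, and $f^*(x)=(\mathbf 1_{C_k}(x))_k\in K$ has risk exactly $1$. So $f^*$ is a target, and
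$$e(x,j_k)\ge\mathbf 1[x\notin B_k].\tag{4}$$

**Construction.** Suppose some rule has $\mathcal L_n\to0$ in probability for every fixed noise with a target. Put $N_0=0$.

At stage $k$, choose a finite interval $J_k\subseteq\mathbb N$ to the right of $J_1,\dots,J_{k-1}$, with $\min J_k\ge k+1$ and $|J_k|\ge4^k2^{N_{k-1}}$. Let $j_k$ be uniform on $J_k$.

The $k$th *decoy* is the fixed noise that sets $o_{j_i}=\mathbf 1_{B_i}(x)$ and $z_i=\mathbf 1_{C_i}(x)$ for $i<k$, and sets $o_{j_k}=1$. Under it, the risks at every input are as follows.

| Prediction | Risk |
|---|---|
| $j_k$ | $1+2^{-j_k}$ |
| $j_i$ with $i<k$ | at least $1+2^{-j_i}$ |
| any other integer | at least $3/2$ |
| $w\in K$ | at least $1+2^{-k}$ |
| a point of $O$ | at least $2$ |

So the constant $j_k$ is a target, and every other prediction has excess risk at least $2^{-j_k}$. It follows that
$$W^k_n=\limsup_{T\to\infty}\frac1T\sum_{t=n+1}^T\mathbf 1[\hat y_{n,t}\ne j_k]$$
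tends to $0$ in probability under the decoy. The random choices made so far have finitely many values. Choose $N_k>N_{k-1}$ such that, for all of them,
$$\mathbb E_{\rm decoy}W^k_{N_k}\le2^{-k}.$$

Choose an integer $q\ge1$ such that $q\theta$ is within $1/(8N_k)$ of an integer, and put
$$B_k=\{x:qx\bmod1\in[0,1/2)\}.$$
Let $E_k$ be the event that $X_1,\dots,X_{N_k}$ all lie in $B_k$. It occurs whenever $qU\bmod1\in[1/8,3/8)$, so $\mathbb P(E_k)\ge1/4$. On the other hand, $B_k$ is a finite union of intervals of total length $1/2$. By equidistribution, the long-run frequency of $B_k$ is $1/2$.

Finally, the circle distances between $X_1,\dots,X_{N_k}$ are positive and do not depend on $U$. Partition $[0,1)$ into finitely many intervals shorter than all these distances. Form $C_k$ by including each interval independently with probability $1/2$. This ends stage $k$.

**Comparison with the decoy.** Condition on $j_1,\dots,j_k$, on $C_1,\dots,C_{k-1}$, and on an input sequence in $E_k$. Average over the remaining random choices. We compare the laws of the first $N=N_k$ labels under the true noise and under the $k$th decoy.

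For $i\ge k$, the inputs $X_1,\dots,X_N$ lie in distinct intervals of the partition used for $C_i$. Their bits $z_i$ are therefore independent fair coins, as in the decoy. Their bits $o_{j_k}$ all equal $1$, also as in the decoy.

The only differences are in the bits $o_j$ with $j\in J_i$ and $i>k$. For each such $i$, these bits form an $N\times|J_i|$ matrix, independent of all the other bits. Under the decoy the matrix is uniform. Under the true noise, one uniformly chosen column is replaced by the vector $(\mathbf 1_{B_i}(X_t))_{t\le N}$.

The likelihood ratio is $2^N/|J_i|$ times the number of columns equal to this vector. Under the uniform law it has mean $1$ and variance at most $2^N/|J_i|\le4^{-i}$. By Cauchy–Schwarz, the total variation distance for this matrix is at most $2^{-i}$.

Summing over $i>k$, the two laws of the first $N_k$ labels are within $2^{-k}$ of each other. Since $W^k_{N_k}\in[0,1]$ depends on no later labels, under the true noise we have
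$$\mathbb E\big[W^k_{N_k}\mathbf 1_{E_k}\big]\le2^{1-k}.$$

By (4) and equidistribution, $\mathcal L_{N_k}\ge1/2-W^k_{N_k}$. Therefore
$$\mathbb E\,\mathcal L_{N_k}\ge\mathbb E\big[\mathcal L_{N_k}\mathbf 1_{E_k}\big]\ge1/8-2^{1-k}.$$
But for each value of the random choices, the true noise is fixed and has a target. Our assumption and bounded convergence give $\mathbb E\mathcal L_n\to0$, a contradiction. ∎
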